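# Near-optimal prediction of adaptively chosen bounded-Frobenius-norm observables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical shadows predict a fixed list of $M$ observables of bounded Frobenius norm to error $\epsilon$ from $\mathcal O(\epsilon^{-2}\log M)$ samples of a quantum state. When each observable may depend on earlier predictions, the best dimension-independent bound that is logarithmic in $M$ has been cubic in $1/\epsilon$. We show that $\mathcal O(\mathcal L^2\epsilon^{-2}\log M)$ samples suffice, where $\mathcal L=\log\min\{M,1/\epsilon\}$. The mechanism uses only random Clifford measurements made before the first query. We also show that $\Omega(\mathcal L\,\epsilon^{-2}\log M)$ samples are necessary, even for rank-one projectors, pure states, and mechanisms with unlimited quantum memory. Adaptivity therefore leaves the exponent of $1/\epsilon$ unchanged, but it has an unavoidable logarithmic cost.

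## I. Introduction

Randomized measurements let an experimenter collect data first and decide later what to estimate. With random Clifford measurements, $\mathcal O(B\epsilon^{-2}\log M)$ samples of an $n$-qubit state $\rho$ determine $\operatorname{tr}(O_i\rho)$ to error $\epsilon$ for any $M$ observables with $\operatorname{tr}(O_i^2)\le B$ [1]. This class includes fidelities with pure states and populations of small subspaces. The guarantee requires the observables to be independent of the data.

Huang, Lewis, Huang, and Preskill [2] studied what happens when each observable is chosen after seeing the earlier predictions. They showed that local and Pauli observables can then require $\Omega(\sqrt M)$ samples. Their main positive result, Theorem 3 of [2], is that $\tilde{\mathcal O}(\epsilon^{-4}\log M)$ samples suffice for bounded Frobenius norm, independently of $n$. Wang and Li [3] lowered this to $\tilde{\mathcal O}(\epsilon^{-3}\log M)$ and left open whether a quadratic bound with logarithmic dependence on $M$ exists. Our subject is the gap that remains:

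> *How many more samples do adaptively chosen bounded-Frobenius-norm observables require than a fixed list?*

General shadow tomography [4, 5] does not answer this question. The online protocols of Chen, O'Donnell, Pelecanos, and Wright [6] use $\mathcal O(\sqrt M/\epsilon^2)$ or $\tilde{\mathcal O}(\sqrt n\log M/\epsilon^3)$ samples. The dimension-free protocols of [7, 8] take the whole list as input. The adaptive lower bounds of [2, 9] rest on fingerprinting codes [10] and use observables of exponentially large Frobenius norm.

In classical adaptive data analysis [11, 12], the closest work is by Gribelyuk, Lin, Lyu, Majid, Woodruff, Yu, and Zhou [13]. They answer bounded statistical queries on a universe $\mathcal U$ with $\epsilon^{-2}\sqrt{\log|\mathcal U|}\,\mathrm{polylog}(M/\epsilon)$ samples. That theorem does not give the bound we seek, because Clifford snapshots range over $2^{\Theta(n^2)}$ values, their scores have exponentially large range, and we want a single power of $\log M$.

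We obtain two results.

1. Adaptivity multiplies the fixed-list sample complexity by at most $\mathcal O(\mathcal L^2)$, where $\mathcal L=\log\min\{M,1/\epsilon\}$.
2. It multiplies the sample complexity by at least $\Omega(\mathcal L)$, for every quantum mechanism.

The answer to the question of [3] is thus yes up to logarithms of $1/\epsilon$, and no without them. Our two bounds differ by one factor of $\mathcal L$, which we have not been able to remove. The table compares the bounds for $M\ge1/\epsilon$ and constant failure probability, omitting a common factor $\log M$.

| | Frobenius norm at most 1 | Rank at most $R$, operator norm at most 1 |
|---|---|---|
| Fixed list [1] | $\mathcal O(\epsilon^{-2})$ | $\mathcal O(R\epsilon^{-2})$ |
| Adaptive [2] | $\tilde{\mathcal O}(\epsilon^{-4})$ | $\tilde{\mathcal O}(R^2\epsilon^{-3})$ |
| Adaptive [3] | $\mathcal O(\epsilon^{-3})$ | $\tilde{\mathcal O}(R\epsilon^{-3})$ |
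| Adaptive, our upper bound | $\mathcal O(\epsilon^{-2}\log^2(1/\epsilon))$ | $\mathcal O(R\epsilon^{-2}\log^2(R/\epsilon))$ |
| Adaptive, our lower bound | $\Omega(\epsilon^{-2}\log(1/\epsilon))$ | $\Omega(\epsilon^{-2}\log(1/\epsilon))$ |

Section IV explains the arguments and says which ingredients come from earlier work. Complete proofs are in the appendices.

## II. The Adaptive Model

We use the model of [2]. A *mechanism* receives $N$ copies of an unknown state $\rho$. For $i=1,\dots,M$, a classical *analyst* submits a Hermitian observable $O_i$ and receives a number $\hat o_i$. The choice of $O_i$ may depend on all earlier answers and on the analyst's independent random coins.

A mechanism is *$(\epsilon,\delta)$-accurate* for a class of observables if, for every state and every analyst whose queries lie in that class,
$$
\Pr\big[\,|\hat o_i-\operatorname{tr}(O_i\rho)|\le\epsilon\ \text{ for all } i\le M\,\big]\ge1-\delta .
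$$
A mechanism that aborts is counted as failing. The definition ranges over all pairs of a state and an analyst, so the analyst may know $\rho$, as in the lower bounds of [2, 9]. The mechanism may keep quantum memory and measure its copies jointly. Our lower bound allows this, and our upper bound does not need it.

## III. Main Results

### A. Bounded-Frobenius-norm observables

**Theorem 1 (Upper bound).** *Let $M\ge2$, $0<\epsilon\le\sqrt B$ and $0<\delta\le1/2$. There is an $(\epsilon,\delta)$-accurate mechanism for $M$ adaptively chosen observables with $\operatorname{tr}(O_i^2)\le B$ that uses*
$$
N=\mathcal O\!\left(\frac{B\log(M/\delta)}{\epsilon^2}\,\log^2\min\Big\{M,\frac{2\sqrt B}{\epsilon}\Big\}\right)
$$
*samples. Each sample is measured in an independent random Clifford basis before the first query.*

Like the mechanism of [3], ours accesses observables only through trace inner products. It runs in polynomial time when these can be computed efficiently, for example for fidelities with stabilizer states (Appendix D).

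Because the exponent of $1/\epsilon$ is two, the dependence on $B$ is linear. Low-rank observables therefore need no separate algorithm.

**Corollary 1 (Low rank and Schatten norms).** *Let $M\ge2$, $0<\epsilon\le1$ and $0<\delta\le1/2$. With the same measurements, $(\epsilon,\delta)$-accuracy for $M$ adaptive queries is achieved by*

1. *$\mathcal O(R\epsilon^{-2}\log(M/\delta)\log^2(2R/\epsilon))$ samples, if each $O_i$ has rank at most $R$ and $\|O_i\|_\infty\le1$;*
2. *$\mathcal O(\epsilon^{-p}\log(M/\delta)\log^2(2/\epsilon))$ samples, if $\operatorname{tr}|O_i|^p\le1$ for a fixed $p\ge2$.*

The exponent in the second statement was obtained in [3] for $p\ge3$.

### B. The cost of adaptivity

**Theorem 2 (Lower bound).** *Let $M\ge2^{16}$, $0<\epsilon\le2^{-14}$ and $2^n\ge\epsilon^{-2}\log M$. Every $(\epsilon,1/3)$-accurate mechanism for $M$ adaptively chosen rank-one projectors on $n$ qubits uses*
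$$
N=\Omega\!\left(\frac{\log M}{\epsilon^2}\,\log\min\{M,1/\epsilon\}\right)
$$
*samples. This holds even if the state is promised to be pure.*

Rank-one projectors have Frobenius norm one, so Theorem 2 separates the adaptive problem from the fixed-list problem. The separation already occurs on $\mathcal O(\log(1/\epsilon)+\log\log M)$ qubits. We have not optimized constants.

## IV. Proof Ideas

### A. Lower bound

The hard state stores $D$ random signs in amplitudes $\pm\alpha$, with $\alpha=\Theta(\epsilon/\sqrt{\log M})$. As in the reconstruction attack of Dinur and Nissim [14], accurate answers to $2^b\le\sqrt M$ queries reveal almost all signs in a block of $b$ coordinates. The analyst keeps the coordinates that were reconstructed wrongly, mixes in a small random fraction of the others, and asks again about this smaller set. Accuracy forces the set to shrink by a factor $64$ in each round.

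Lemma 1 limits how fast the set can shrink. Suppose the two values of a sign are encoded in states with overlap $\omega$. Then a fraction of order $16^{-r}\omega$ survives $r$ rounds, whatever measurements are made. A standard coherent-state encoding [15] lets us take $\omega=e^{-\mathcal O(N\alpha^2)}$. Comparing the two rates gives $N\alpha^2=\Omega(r)$, and we can afford $r=\Theta(\mathcal L)$ rounds.

We prove Lemma 1 by finding an operator certificate for one coordinate and taking tensor products. This method is familiar from parallel repetition of quantum interactive proofs [16].

### B. Upper bound

Our starting point is the predictor of [3], which is related to earlier mistake-driven methods [17, 18]. When the data indicate that a prediction is wrong, a small signed multiple of the query is added to the predictor. Each such correction reveals something about the data, and eventually the checks become biased.

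We use $L=\mathcal O(\mathcal L)$ independent batches. Each level corrects the bias of the level below, and corrections become geometrically rarer toward the top. This architecture, with an analysis that sums over all levels at once, is due to Gribelyuk et al. [13]. Two further ingredients give Theorem 1.

The first is a way to measure what a correction reveals. We choose corrections with exponential weights, as in the exponential mechanism [19]. We then compare the real interaction with one in which level $j$ borrows its weights from level $j-1$. The second interaction never reads batch $j$. The likelihood ratio between the two therefore controls overfitting to that batch, in the spirit of [20, 21]. In this ratio a correction is charged only for the *disagreement between adjacent levels*, and the same quantity measures the progress of the predictor. The two terms cancel (Lemma 6), so we need neither differential privacy nor a composition theorem.

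The second ingredient handles the heavy tails of Clifford snapshots. Clipping each score separately would not control the sum over many corrections. We instead multiply each score by the cosine of the sample's accumulated correlation with the corrections. The sum then telescopes approximately to a sine, which acts as a bounded influence function in the sense of Catoni [22]. Only second moments are needed (Lemma 5).

## V. Outlook

The cost of adaptivity for this class lies between $\mathcal L$ and $\mathcal L^2$, and its exact order is open. Our attack submits its queries in $\mathcal O(\mathcal L)$ non-adaptive groups. Fresh samples for each group meet the bound of Theorem 2 against any such analyst, so a stronger lower bound would need more rounds of adaptivity.

It also remains to find the optimal dependence on $B$ when quantum memory is allowed, and to obtain fast algorithms for observables whose overlaps with stabilizer states are hard to compute.

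## Appendix A: Preliminaries

Logarithms are natural unless a base is shown. We use three standard facts.

**Classical shadows [1].** Apply a uniformly random $n$-qubit Clifford unitary $U$ to $\rho$ and measure in the computational basis, obtaining $y$. The snapshot $\hat\rho=(2^n+1)U^\dagger|y\rangle\langle y|U-\mathbb I$ satisfies
$$
\mathbb E\hat\rho=\rho,\qquad \operatorname{Var}[\operatorname{tr}(O\hat\rho)]\le3\operatorname{tr}(O^2)\quad\text{for every Hermitian }O. \tag{A1}
$$

**Median of means.** Let $0<\tau\le1$ and $0<\beta\le1/2$. From $\mathcal O(\tau^{-2}\log(1/\beta))$ independent copies of a real random variable of variance at most one, the median-of-means estimator finds the mean to within $\tau/2$ with probability at least $1-\beta$.

**Coherent states (see [15]).** For real $a$, let $|\mathrm{coh}(a)\rangle=e^{-a^2/2}\sum_{t\ge0}a^t|t\rangle/\sqrt{t!}$. Then $\langle\mathrm{coh}(a)|\mathrm{coh}(-a)\rangle=e^{-2a^2}$. Identify the space of $D+1$ modes with $\bigoplus_t\mathrm{Sym}^t(\mathbb C^{D+1})$. For a real unit vector $\psi$ and $\nu\ge0$, the multinomial theorem gives
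$$
\bigotimes_{i=0}^D|\mathrm{coh}(\sqrt\nu\,\psi_i)\rangle=\bigoplus_{t\ge0}\sqrt{e^{-\nu}\nu^t/t!}\;|\psi\rangle^{\otimes t}. \tag{A2}
$$
Measuring $t$ thus produces a Poisson number of copies of $|\psi\rangle$, with mean $\nu$.

## Appendix B: Lower bound

We first analyze a guessing game. We then show that an accurate mechanism gives a good strategy for it.

### 1. A survival game

Fix unit vectors $|\phi_+\rangle,|\phi_-\rangle$ with $\langle\phi_+|\phi_-\rangle=\omega\in[0,1]$, and fix $p\in(0,1)$. A referee draws $x\in\{\pm1\}^D$ uniformly and gives the player $\bigotimes_i|\phi_{x_i}\rangle$. Let $S_0=\{1,\dots,D\}$.

In round $j=1,\dots,r$, the player announces a guess $a^j\in\{\pm1\}^D$. The referee keeps each $i\in S_{j-1}$ independently, with probability $1$ if $a^j_i\ne x_i$ and probability $p$ if $a^j_i=x_i$. It then announces the set $S_j$ of kept coordinates.

**Lemma 1.** *Every quantum strategy satisfies $\mathbb E\,2^{-|S_r|}\le(1-p^{r/2}\omega/2)^D$.*

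*Proof.* A history $H$ of one coordinate lists, for each round so far, the guess for that coordinate and whether it was alive afterward. Let $\chi_H\in\{0,1\}$ indicate that it is currently alive. Let $u_\pm(H)$ be the probability of the referee's listed responses when the sign is $\pm1$ and the guesses are as listed. Define
$$
Z_H=\tfrac12\sum_{s=\pm}u_s(H)|\phi_s\rangle\langle\phi_s|,\qquad
V_H=Z_H-\chi_H\frac{p^{r/2}}4\big(|\phi_+\rangle\langle\phi_-|+|\phi_-\rangle\langle\phi_+|\big).
$$

Fix $H$ and a next guess. Summing over the extensions $H'$ given by the referee's possible responses yields
$$
\sum_{H'}V_{H'}=V_H. \tag{B1}
$$
Indeed, the response probabilities sum to one for each sign, and $\sum_{H'}\chi_{H'}=\chi_H$.

Now let $H$ have length $r$. If $\chi_H=0$, then $V_H=Z_H$. If $\chi_H=1$, then $u_+u_-=p^r$, because each guess is correct for exactly one sign. In that case $V_H-\frac12Z_H=\frac14|\zeta\rangle\langle\zeta|$, where $|\zeta\rangle=\sqrt{u_+}|\phi_+\rangle-\sqrt{u_-}|\phi_-\rangle$. In both cases,
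$$
V_H\succeq2^{-\chi_H}Z_H\succeq0. \tag{B2}
$$

A strategy determines positive operators $E_j=E_j(a^1,S_1,\dots,S_{j-1},a^j)$ on the player's input space. They give the probability of the listed guesses when the player is supplied with the listed sets. They satisfy $\sum_{a^j}E_j=E_{j-1}$ and $E_0=\mathbb I$. A complete play, with coordinate histories $H_1,\dots,H_D$, has probability $\operatorname{tr}(E_r\bigotimes_iZ_{H_i})$. Taking tensor products in (B2) gives
$$
\mathbb E\,2^{-|S_r|}\le\sum_{\text{plays}}\operatorname{tr}\Big(E_r\bigotimes_iV_{H_i}\Big).
$$
Sum over $S_r$ using (B1), then over $a^r$ using $\sum_{a^r}E_r=E_{r-1}$, and continue back to the first round. The result is $(\operatorname{tr}V_\emptyset)^D=(1-p^{r/2}\omega/2)^D$. ∎

### 2. Proof of Theorem 2

**The states.** Let $b=\lfloor\frac12\log_2M\rfloor\ge8$. Let $r$ be the largest integer with
$$
128^r\le\sqrt M\qquad\text{and}\qquad64^r\le2^{-21}\epsilon^{-2}.
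$$
The hypotheses give $r\ge1$ and $r=\Theta(\log\min\{M,1/\epsilon\})$. Set $D=64^rb$ and $\alpha=2^{10}\epsilon/\sqrt b$. Then $D\alpha^2\le1/2$ and $D+1\le2^n$. For $x\in\{\pm1\}^D$, define
$$
|\psi_x\rangle=\sqrt{1-D\alpha^2}\,|0\rangle+\alpha\sum_{i=1}^Dx_i|i\rangle .
$$

**The analyst.** The analyst knows $x$ and acts as the referee, with $p=1/256$. In round $j$ it divides $S_{j-1}$, in increasing order, into $\lceil|S_{j-1}|/b\rceil$ blocks of size at most $b$. For each block $J$ and each $s\in\{\pm1\}^J$, it queries the projector $O_{J,s}$ onto
$$
\frac1{\sqrt2}\Big(|0\rangle+\frac1{\sqrt{|J|}}\sum_{i\in J}s_i|i\rangle\Big).
$$
The guess $a^j$ on $J$ is the lexicographically first $s$ maximizing $\hat o_{J,s}-\hat o_{J,-s}$. Outside $S_{j-1}$ the guess is $+1$. The analyst then forms $S_j$ by the referee's rule.

This takes at most $r\,64^r2^b\le M$ queries. Any remaining queries are fixed in advance and their answers are ignored.

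**Accurate answers give good guesses.** Direct calculation shows that
$$
\langle\psi_x|(O_{J,s}-O_{J,-s})|\psi_x\rangle=c_J\sum_{i\in J}s_ix_i,\qquad
c_J=\frac{2\alpha\sqrt{1-D\alpha^2}}{\sqrt{|J|}}\ge\frac{2^{10}\epsilon}{b}.
$$
If all answers are $\epsilon$-accurate, the chosen $s$ comes within $4\epsilon$ of the maximum of this expression. Each wrong sign loses $2c_J$. The guess therefore has at most $b/512$ wrong signs per block.

**Reduction to the game.** Suppose an $(\epsilon,1/3)$-accurate mechanism uses $N$ copies. We may assume $N\ge1$, since a mechanism with no copies would work for every $N$, and the argument below also applies to it with $\nu=0$. Set
$$
\nu=4N,\qquad|\phi_\pm\rangle=|\mathrm{coh}(\pm\sqrt\nu\,\alpha)\rangle,\qquad\omega=e^{-8N\alpha^2}.
$$
The player appends the known coherent state for mode $0$. By (A2), it can then obtain $t$ copies of $|\psi_x\rangle$, where $t$ is Poisson with mean $4N$ and independent of $x$. We have
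$$
\Pr[t<N]\le2^{N-1}\,\mathbb E\,2^{-t}=2^{N-1}e^{-2N}\le e^{-2}.
$$
If $t<N$, the player guesses arbitrarily. Otherwise it runs the mechanism on $N$ copies and forms queries and guesses as above. This requires only the announced sets. For each $x$, the mechanism sees exactly the interaction with our analyst, so all its answers are accurate with probability at least $2/3$.

**Conclusion.** Let $D_j=64^{r-j}b$. If $|S_{j-1}|\le D_{j-1}$ and the answers are accurate, then at most $D_{j-1}/512=D_j/8$ guesses in $S_{j-1}$ are wrong.

Let $Y_j$ count the correctly guessed coordinates kept in round $j$. Condition on $x$, the current guess, and a past with $|S_{j-1}|\le D_{j-1}$. Then $Y_j$ is binomial with mean at most $D_j/4$, so
$$
\Pr[Y_j>7D_j/8]\le2^{-7D_j/8}\,\mathbb E\,2^{Y_j}\le2^{-7D_j/8}e^{D_j/4}\le e^{-D_j/4}.
$$
These bounds sum to less than $1/6$, because $b\ge8$. By induction on $j$, we get $|S_r|\le b$ with probability at least $1-e^{-2}-\frac13-\frac16>\frac14$. Lemma 1 now gives
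$$
2^{-b-2}\le\mathbb E\,2^{-|S_r|}\le\exp(-b\,4^r\omega/2).
$$
Since $(b+2)\log2\le b$, it follows that $\omega\le2\cdot4^{-r}\le2^{-r}$. Hence
$$
N\ge\frac{r\log2}{8\alpha^2}=\frac{rb\log2}{2^{23}\epsilon^2}.\qquad∎
$$

## Appendix C: Adaptive mean estimation from second moments

The upper bound follows from a classical statement.

**Proposition 1.** *Let $X$ be a random vector in a finite-dimensional real inner product space, with unknown law and mean $\mu$. Assume that*
$$
\mathbb E\langle v,X\rangle^2\le\|v\|^2\quad\text{for all }v. \tag{C1}
$$
*Let $M\ge2$, $0<\epsilon\le1/2$ and $0<\delta\le1/2$. There is a mechanism that uses*
$$
\mathcal O\big(\epsilon^{-2}\log(M/\delta)\log^2\min\{M,1/\epsilon\}\big)
$$
*independent copies of $X$ and answers $M$ adaptively chosen queries $v$ with $\|v\|\le1$. With probability at least $1-\delta$, every answer is within $\epsilon$ of $\langle v,\mu\rangle$.*

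Taking $v=\mu$ in (C1) shows that $\|\mu\|\le1$.

### 1. The mechanism

Put $R_0=\min\{1,M\epsilon\}$. Let $L$ be the least positive integer with $2^L/L\ge144R_0^2/\epsilon^2$, so that $L=\mathcal O(\log\min\{M,1/\epsilon\})$. Set
$$
K_0=2^{L+2}L,\qquad K=M+K_0,\qquad m=\Big\lceil\frac{3456\,L\,(L+\log(10K/\delta))}{\epsilon^2}\Big\rceil,
$$
$$
k=\frac{m\epsilon^2}{3456L},\qquad h=\frac kL,\qquad\eta=\frac\epsilon{12L},\qquad\lambda=\frac{12k}\epsilon,\qquad\kappa=\frac1{12}.
$$
These choices give $k\ge2$ and
$$
h=\lambda\eta\ge1,\qquad\frac k\lambda=L\eta,\qquad m\kappa\eta=2\lambda,\qquad\frac{hR_0^2}{\eta^2}\le2^Lk,\qquad5Ke^{-k}\le\frac\delta2. \tag{C2}
$$

The mechanism has independent batches $\mathcal D_1,\dots,\mathcal D_L$ of $m$ samples each. A further batch $\mathcal D_0$ supplies a coarse estimate $\theta_0$, described in the next subsection.

**Algorithm 1.** Initialize the vectors $\theta_0,\dots,\theta_L$ and the functions $q_1,\dots,q_L$ to zero. Throughout, set $\theta_{L+1}=0$ and $\varphi_j=\theta_j-2\theta_{j+1}$. On receiving $v$, update $\theta_0$. Then repeat the following *step* until an answer is released.

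1. For $1\le j\le L$ and $s=\pm1$, compute
$$
\begin{aligned}
f_j(x)&=\langle v,x\rangle\,\cos(\kappa\langle\varphi_j,x\rangle)\;\mathbf 1\{q_j(x)+(2\kappa\eta\langle v,x\rangle)^2\le1\},\\
U_j&=\frac1m\sum_{x\in\mathcal D_j}f_j(x),\\
\Delta_j&=U_j-\langle v,\theta_0+\dots+\theta_j\rangle,\\
w_{j,s}&=\exp(\lambda s\Delta_j-4hj-k).
\end{aligned}
$$
2. Let $W=\sum_{j=1}^L\sum_sw_{j,s}$. Draw the outcome "accept" with probability $1/(1+W)$, and the outcome $(j,s)$ with probability $w_{j,s}/(1+W)$.
3. On "accept", release $\langle v,\theta_0+\dots+\theta_L\rangle$.
4. On $(j,s)$, make a *correction at level $j$*. Add $\eta sv$ to $\theta_j$. Add the function $x\mapsto(2\kappa\eta\langle v,x\rangle)^2$ to $q_j$, and also to $q_{j-1}$ if $j>1$. Abort if the total number of corrections now exceeds $K_0$.

Every run has at most $K$ steps. For the analysis, also set $U_0=\langle v,\theta_0\rangle$, $\Delta_0=0$ and $w_{0,s}=e^{-k}$. The weights $w_{0,s}$ are not part of $W$.

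A superscript $t$ denotes a value used in step $t$, before that step's correction. From now on, $\theta_j$ and $\varphi_j$ without superscripts denote values at the end of the run, whether or not it aborts. Let $C_j$ be the set of steps with a correction at level $j$, and let $s^t$ be the sign drawn in such a step. Write $\ell_j=|C_j|$, with $C_{L+1}=\emptyset$.

### 2. The coarse estimate

If $M\ge1/\epsilon$, we keep $\theta_0=0$ and take $\mathcal D_0$ empty.

Otherwise let $\tau=\epsilon\sqrt M\le1$. Apply Gram–Schmidt to the queries as they arrive. Whenever a new unit vector $u$ appears, estimate $\langle u,\mu\rangle$ by median of means on $\mathcal D_0$. Round the estimate to a nearest multiple $y$ of $\tau$, and add $yu$ to $\theta_0$.

Each increment is orthogonal to all earlier queries. In both cases, therefore,
$$
U_0^t=\langle v^t,\theta_0\rangle\quad\text{for every step }t. \tag{C3}
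$$

**Lemma 2.** *With $|\mathcal D_0|=\mathcal O(\epsilon^{-2}\log(1/\delta))$, the inequality $\langle\theta_1,\mu-\theta_0\rangle\le R_0\|\theta_1\|$ holds with probability at least $1-\delta/2$.*

*Proof.* If $M\ge1/\epsilon$, use $\|\mu\|\le1$. Otherwise fix all coins and all batches except $\mathcal D_0$. Each new vector $u$ is then determined by the earlier rounded values.

Call a rounded value good if it is within $\tau$ of its target. There are at most three good values for each $u$. The vectors that can follow a sequence of good values thus form a set of size at most $3^M$, and this set does not depend on $\mathcal D_0$.

With $\mathcal O(\tau^{-2}\log(2\cdot3^M/\delta))=\mathcal O(\epsilon^{-2}\log(1/\delta))$ samples, the estimates for all these vectors are accurate to $\tau/2$ with probability at least $1-\delta/2$. On that event every rounded value is good, by induction. The projection of $\mu$ onto the span of the queries is then within $\sqrt M\tau=R_0$ of $\theta_0$. Since $\theta_1$ lies in that span, the claim follows. ∎

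### 3. Comparing adjacent levels

Condition on $\mathcal D_0$ and the analyst's coins. A *transcript* $T$ is the sequence of outcomes in a complete run, which ends at the $M$th acceptance or at an abort. The set of transcripts is finite and does not depend on the data. The first $t-1$ outcomes determine $v^t$, the vectors $\theta_j^t$, and the functions $f_j^t$. Given these outcomes, $w_{j,s}^t$ depends on the data only through $\mathcal D_j$.

Let $P(T)$ be the probability of $T$ given the data. Let $Q_j(T)$ be its probability when, in every step, $w_{j,s}$ is replaced by $w_{j-1,s}/2$ for both signs and $W$ is recomputed. Both are strictly positive distributions on transcripts, and $Q_j$ does not depend on $\mathcal D_j$. Define
$$
I_j=\log\frac{P(T)}{Q_j(T)}.
$$
Below, $\mathbb E_X$ averages over a fresh copy of $X$ with $T$ held fixed.

**Lemma 3.** *Fix $j$. For each transcript $T$, let $g_T$ be a bounded function chosen without reference to $\mathcal D_1,\dots,\mathcal D_L$. With probability at least $1-e^{-k}$ in the real interaction,*
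$$
\sum_{x\in\mathcal D_j}g_T(x)\le m\log\mathbb E_Xe^{g_T(X)}+I_j+k .
$$

*Proof.* The nonnegative random variable
$$
e^{-I_j}\prod_{x\in\mathcal D_j}\frac{e^{g_T(x)}}{\mathbb E_Xe^{g_T(X)}}
$$
has expectation
$$
\mathbb E_{\text{data}}\sum_TQ_j(T)\prod_{x\in\mathcal D_j}\frac{e^{g_T(x)}}{\mathbb E_Xe^{g_T(X)}}.
$$
Averaging first over $\mathcal D_j$ shows that this equals one. Apply Markov's inequality. ∎

We will sum over levels with weights $a_j=2^{j-1}$. Define
$$
I=\sum_{j=1}^La_jI_j,\qquad\ell=\sum_{j=1}^La_j\ell_j,\qquad A=\sum_{j=1}^La_j\sum_{t\in C_j}s^t(\Delta_j^t-\Delta_{j-1}^t).
$$

**Lemma 4.** *Every run satisfies $I\le\lambda A-3h\ell+1$.*

*Proof.* At a correction $(j,s)$, the ratio of the unnormalized weights under $P$ and $Q_j$ is
$$
2\exp\big(\lambda s(\Delta_j-\Delta_{j-1})-4h\big).
$$
For every other outcome this ratio is one.

Write $w_j=w_{j,+}+w_{j,-}$. In each step, the normalizations contribute to $I_j$ the amount
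$$
\log\frac{1+W-w_j+w_{j-1}/2}{1+W}\le\frac{w_{j-1}/2-w_j}{1+W}.
$$
The weighted sum of the numerators telescopes:
$$
\sum_{j=1}^La_j(w_{j-1}/2-w_j)=w_0/2-a_Lw_L\le e^{-k}.
$$
The normalizations therefore contribute at most $Ke^{-k}\le1$ to $I$ over the whole run. Finally, $\log2\le h$. ∎

### 4. Controlling the tails

**Lemma 5.** *Let $\xi_1,\dots,\xi_J$ be real, and let $\sigma_i\ge\xi_i^2$. Write $z_i=\xi_1+\dots+\xi_i$ and $y_i=\sigma_1+\dots+\sigma_i$, with $z_0=y_0=0$. Then $F=\sum_i\xi_i\cos(z_{i-1})\mathbf 1\{y_i\le1\}$ satisfies*
$$
e^F\le1+z_J+z_J^2/2+4y_J .
$$

*Proof.* Let $i^*\ge0$ be the last index with $y_{i^*}\le1$. Applying Taylor's theorem to each increment of the sine gives $F\le\sin z_{i^*}+y_{i^*}/2$.

If $y_J>1$, then $e^F\le e^{3/2}<9/2$. The claim follows because $1+z+z^2/2\ge1/2$ for all $z$.

If $y_J\le1$, then $i^*=J$, and
$$
e^F\le e^{\sin z_J}(1+y_J)\le e^{\sin z_J}+4y_J.
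$$
With $u=\sin z$, the second derivative of $e^{\sin z}$ is $(1-u-u^2)e^u\le(1-u)e^u\le1$. Hence $e^{\sin z}\le1+z+z^2/2$. ∎

Let $c_j^t=s^t$ for $t\in C_j$, let $c_j^t=-2s^t$ for $t\in C_{j+1}$, and let $c_j^t=0$ otherwise. Step $t$ changes $\varphi_j$ by $\eta c_j^tv^t$. Define
$$
F_j(x)=\kappa\eta\sum_tc_j^tf_j^t(x).
$$
Apply Lemma 5 along the steps in $C_j\cup C_{j+1}$, with $\xi=\kappa\eta c_j^t\langle v^t,x\rangle$ and $\sigma=(2\kappa\eta\langle v^t,x\rangle)^2$. The sum $F$ in the lemma is exactly $F_j(x)$, and $z_J=\kappa\langle\varphi_j,x\rangle$. Taking expectations and using (C1) gives
$$
\log\mathbb E_Xe^{F_j(X)}\le\kappa\langle\varphi_j,\mu\rangle+\frac{\kappa^2}2\|\varphi_j\|^2+16\kappa^2\eta^2(\ell_j+\ell_{j+1}). \tag{C4}
$$

### 5. Bounding the corrections

Let $\mathcal E$ be the event that all of the following hold:

- **(a)** the conclusion of Lemma 2;
- **(b)** the conclusion of Lemma 3 for each $j$, both with $g_T=0$ and with $g_T=F_j$;
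- **(c)** the conclusion of Lemma 3 for $j=L$ and $g_T=\pm\kappa\eta f_L^t$, for both signs and every $t\le K$, where $g_T=0$ if the run has fewer than $t$ steps;
- **(d)** $|\Delta_L^t|\le6L\eta$ at every accepting step.

For (d), suppose that $|\Delta_L^t|>6L\eta=6k/\lambda$. One of the weights $w_{L,s}^t$ then exceeds $\exp(6k-4hL-k)=e^k$. Given the data and the past, that step accepts with probability at most $e^{-k}$.

Lemma 3 holds for every value of $\mathcal D_0$ and of the analyst's coins, so it also holds unconditionally. A union bound and (C2) give
$$
\Pr[\mathcal E^c]\le\delta/2+(2L+3K)e^{-k}\le\delta .
$$

**Lemma 6.** *On $\mathcal E$ we have $\sum_j\ell_j\le K_0$, $\ell_L\le8L$ and $I_L\le7k$. In particular, the mechanism does not abort.*

*Proof.* Put
$$
G=\sum_{j=1}^La_j\|\theta_j\|^2,\qquad S=\sum_{j=1}^La_j\sum_tc_j^tU_j^t .
$$

We first bound $A$ in terms of $S$. Expanding $\|\theta_j\|^2$ along its updates gives
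$$
\sum_{t\in C_j}s^t\langle v^t,\theta_j^t\rangle\ge\frac{\|\theta_j\|^2}{2\eta}-\frac{\eta\ell_j}2 .
$$
Since $a_{j+1}=2a_j$, collecting the coefficients of each $U_j^t$ and using (C3) gives
$$
\sum_{j=1}^La_j\sum_{t\in C_j}s^t(U_j^t-U_{j-1}^t)=S-\frac{\langle\theta_1,\theta_0\rangle}\eta .
$$
Also $\Delta_j^t-\Delta_{j-1}^t=U_j^t-U_{j-1}^t-\langle v^t,\theta_j^t\rangle$. Together these yield
$$
A\le S-\frac{\langle\theta_1,\theta_0\rangle}\eta-\frac G{2\eta}+\frac{\eta\ell}2. \tag{C5}
$$

Next we bound $S$. By (C2), $\sum_{x\in\mathcal D_j}F_j(x)=2\lambda\sum_tc_j^tU_j^t$. Condition (b) and (C4) therefore give
$$
2\lambda\sum_tc_j^tU_j^t\le\frac{2\lambda}\eta\Big[\langle\varphi_j,\mu\rangle+\frac{\|\varphi_j\|^2}{24}+\frac43\eta^2(\ell_j+\ell_{j+1})\Big]+I_j+k .
$$
We multiply by $a_j$ and sum, using
$$
\sum_ja_j\varphi_j=\theta_1,\qquad\sum_ja_j\|\varphi_j\|^2\le6G,\qquad\sum_ja_j(\ell_j+\ell_{j+1})\le\frac32\ell .
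$$
The middle bound follows from $\|\varphi_j\|^2\le3\|\theta_j\|^2+6\|\theta_{j+1}\|^2$. The result is
$$
2\lambda S\le\frac{2\lambda}\eta\Big[\langle\theta_1,\mu\rangle+\frac G4+2\eta^2\ell\Big]+I+(2^L-1)k. \tag{C6}
$$

By (a),
$$
\langle\theta_1,\mu-\theta_0\rangle-G/4\le R_0\|\theta_1\|-\|\theta_1\|^2/4\le R_0^2.
$$
Combining this with (C5) and (C6), and using $h=\lambda\eta$, we obtain
$$
2\lambda A\le\frac{2hR_0^2}{\eta^2}+5h\ell+I+(2^L-1)k .
$$
On the other hand, Lemma 4 gives $2\lambda A\ge2I+6h\ell-2$. Eliminating $A$, and using (C2) and $k\ge2$, leaves $I+h\ell\le3\cdot2^Lk$. Thus
$$
\sum_{j=1}^L2^{j-1}\big[(I_j+k)+h\ell_j\big]\le2^{L+2}k .
$$
Condition (b) with $g_T=0$ says that $I_j+k\ge0$, so every term on the left is nonnegative. Since $k/h=L$, we get $\sum_j\ell_j\le2^{L+2}L=K_0$. The term $j=L$ gives $(I_L+k)+h\ell_L\le8k$, which implies the other two bounds. ∎

### 6. Proof of Proposition 1

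Assume $\mathcal E$, and consider an accepting step $t$. Write $v=v^t$ and $f=f_L^t$. The released answer is $U_L^t-\Delta_L^t$, and $|\Delta_L^t|\le6L\eta$ by (d). It remains to compare $U_L^t$ with $\langle v,\mu\rangle$.

**Sampling error.** We have $|\kappa\eta f|\le1/2$ and $\mathbb E_Xf^2\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$
\log\mathbb E_Xe^{\pm\kappa\eta f}\le\pm\kappa\eta\,\mathbb E_Xf+\kappa^2\eta^2.
$$
Condition (c) and Lemma 6 then give
$$
2\lambda\,|U_L^t-\mathbb E_Xf|\le m\kappa^2\eta^2+I_L+k\le h/6+8k\le9k .
$$
Hence $|U_L^t-\mathbb E_Xf|\le\frac92L\eta$.

**Bias.** Recall that $\varphi_L^t=\theta_L^t$. Put $z=\kappa\langle\theta_L^t,X\rangle$ and $y=q_L^t(X)+(2\kappa\eta\langle v,X\rangle)^2$. Then
$$
|1-\mathbf 1\{y\le1\}\cos z|\le|z|+\sqrt y .
$$
By (C1), $\mathbb E_Xz^2\le(\kappa\eta\ell_L)^2$ and $\mathbb E_Xy\le4\kappa^2\eta^2(\ell_L+1)$. Cauchy–Schwarz and $\ell_L\le8L$ give
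$$
|\mathbb E_Xf-\langle v,\mu\rangle|\le\kappa\eta\big(\ell_L+2\sqrt{\ell_L+1}\big)\le14\kappa L\eta\le\tfrac32L\eta .
$$

The total error is at most $(6+\frac92+\frac32)L\eta=\epsilon$. Since $L+\log K=\mathcal O(\log M)$, the number of samples is
$$
|\mathcal D_0|+Lm=\mathcal O\big(L^2\epsilon^{-2}\log(M/\delta)\big).\qquad∎
$$

## Appendix D: Bounded-Frobenius-norm observables

### 1. Proof of Theorem 1

Give the Hermitian matrices the inner product $\langle O,O'\rangle=\operatorname{tr}(OO')$, and let $X=\hat\rho/2$. By (A1) and $\operatorname{tr}(O\rho)^2\le\operatorname{tr}(O^2)$,
$$
\mathbb E\langle O,X\rangle^2\le\tfrac14\big(3\operatorname{tr}(O^2)+\operatorname{tr}(O^2)\big)=\operatorname{tr}(O^2).
$$
Thus (C1) holds, with $\mu=\rho/2$. Apply Proposition 1 to the queries $O_i/\sqrt B$ with accuracy $\epsilon/(2\sqrt B)$, and multiply each answer by $2\sqrt B$. ∎

### 2. Proof of Corollary 1

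For the first statement, apply Theorem 1 with $B=R$.

For the second, replace by zero every eigenvalue of $O_i$ of magnitude at most $\epsilon/2$. This changes the expectation value by at most $\epsilon/2$. The resulting observable has squared Frobenius norm at most $(2/\epsilon)^{p-2}\operatorname{tr}|O_i|^p$. Apply Theorem 1 with $B=(2/\epsilon)^{p-2}$ and accuracy $\epsilon/2$. ∎

### 3. Running time

Algorithm 1 never needs to form a $2^n\times2^n$ matrix. Store each $\theta_j$ as a linear combination of past queries. For each $x\in\mathcal D_j$, store the two numbers $\langle\varphi_j,x\rangle$ and $q_j(x)$.

The minimality of $L$ gives $K_0\le Lm\le N$, and the coarse estimate involves $\mathcal O(\sqrt N)$ vectors. Each query therefore takes $\mathcal O(N)$ evaluations of traces $\operatorname{tr}(O\hat\rho)$ or $\operatorname{tr}(OO')$, together with $\mathcal O(N^2)$ real operations. Here elementary functions and uniform random draws count as single operations.

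If the observables are given as real combinations of polynomially many stabilizer-state projectors, the traces can be computed in polynomial time [23]. The mechanism then takes time $\mathrm{poly}(N,n)$ per query in this arithmetic model.
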